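# Global Recovery of Two-layer Neural Networks at Overparameterization: the Exact Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We train a two-layer network of width $m$ on $n$ samples of a target of width $m_0$ in dimension $d$. Training starts anywhere in a ball, runs with weak noise until it equilibrates, and ends with gradient flow. We prove that, as the noise vanishes, the probability of exactly zero generalization error tends to (i) $0$ if $n<m+m_0d$, (ii) $1/2$ if $n=m+m_0d$, and (iii) $1$ if $n>m+m_0d$. This holds for generic analytic activations, almost all targets and inputs, and a range of widths that is exponentially large in $d$. The sample size at which the largest branch of perfect global minima separates is therefore the exact threshold for global recovery.

**Keywords:** neural networks, global minima, global recovery, gradient flow, Gibbs measure, log canonical threshold

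## 1 Introduction

An overparameterized neural network can fit its samples in infinitely many ways, and the loss does not distinguish the fits that generalize. When the samples come from a narrower network, some global minima are *perfect*: they represent the target itself. A basic question is how many samples training needs in order to find one.

For two-layer networks, the perfect global minima form finitely many affine branches [3, 4]. Luo, Zhang and Zhang [1] showed that the largest branch separates from the imperfect minima once $n\ge m+m_0d$. Gradient flow then recovers the target if it starts nearby. Their guarantee that no imperfect minima remain needs $n>m(d+1)$, which is no longer overparameterized. They suggested that training could be steered globally towards the separated branches, and left global recovery open. Later work gives experimental evidence for single-neuron targets [5] and a linearized local theory for deep networks [6].

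We prove that weak noise provides this steering, and that it does so precisely from the separation sample size on. One sample below $m+m_0d$, recovery fails. One sample above, it succeeds. At the threshold the probability is $1/2$, whatever the activation, the target and the inputs.

The closest earlier results concern randomly chosen interpolators. Buzaglo et al. [7] bound their generalization error for quantized networks. Yoshida, Ishikawa and Imaizumi [8], using a dimension count related to Cooper's [2], show that almost every global minimum is perfect once $n$ exceeds the codimension of the perfect set. This gives the same sufficient sample size as ours, for the top-dimensional volume on the set of minima. Noisy training does not sample that volume. It samples a Gibbs measure, which can concentrate on singular sets of small dimension [9, 12]. The known upper bounds on learning coefficients [10, 11] concern the population loss and bound Gibbs mass from below. An exact threshold requires upper bounds on this mass for the empirical loss, at singular minima of every type.

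Two difficulties arise. The first is that the singular minima are too varied to resolve explicitly. We instead bound the volume of the set of parameters paired with approximate null vectors of the transposed Jacobian. After averaging over the target, this volume factors over the neurons. The second is that each factor must be controlled at every weight, including weights that depend on the inputs. We handle this by differentiating in the inputs and degenerating to multilinear polynomials.

Section 2 states the results. Section 3 prepares the properties of generic data. Section 4 locates the Gibbs measure on the loss landscape, and Section 5 follows the gradient flow from there. Section 6 discusses the limitations.

## 2 A Glance at this Paper

### 2.1 Notations and Assumptions

The model and the target are
$$g(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad f^*(x)=\sum_{k=1}^{m_0}\bar a_k\sigma(\bar w_k\cdot x),\qquad x\in\mathbb R^d .$$
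We write
$$P=m(d+1),\qquad n_0=m_0(d+1),\qquad p=m-m_0,\qquad n^*=n_0+p=m+m_0d .$$
Their parameters are $\theta\in\mathbb R^P$ and $\bar\theta\in\mathbb R^{n_0}$. A neuron is *active* if $a_k\neq0$.

**Assumption 2.1 (activation).** The function $\sigma:\mathbb R\to\mathbb R$ is real analytic, and $\sigma^{(j)}(0)\ne0$ for all $j\ge0$.

This holds for $\exp$, and for all but countably many horizontal shifts of any non-polynomial analytic function.

**Assumption 2.2 (sizes).** We have $d\ge100$, $1\le m_0\le m-2$ and $n^*+1\le 2^{d/4-7}$. In addition, $m_0\le d/25$ or $m\ge(m_0+2)(d+1)$.

For inputs $X=(x_1,\dots,x_n)$, the residual, the loss and the Jacobian are
$$F(\theta)=\big(g(\theta,x_i)-f^*(x_i)\big)_{i=1}^n,\qquad R=|F|^2,\qquad J=DF .$$
Let $\bar J$ be the Jacobian of $\bar\theta\mapsto(f^*(x_i))_i$, and put $\Lambda=\ker\bar J^{\mathsf T}$. To $\lambda\in\mathbb R^n$ we attach the *dual function* $\phi_\lambda(w)=\sum_i\lambda_i\sigma(w\cdot x_i)$. Then
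$$J(\theta)^{\mathsf T}\lambda=\big(\phi_\lambda(w_k),\ a_k\nabla\phi_\lambda(w_k)\big)_{k=1}^m. \tag{1}$$
We write $s_{\min}(\theta)=\min_{|\lambda|=1}|J(\theta)^{\mathsf T}\lambda|$.

The set of perfect global minima is $Q^*=\{\theta:g(\theta,\cdot)=f^*\}$. When the $\bar w_k$ are distinct and the $\bar a_k$ are nonzero, it is a finite union of affine subspaces of codimension at least $n^*$ [1, 3]. Its largest branch $Q^m$ consists of the points with $m$ distinct weights. Up to a permutation of neurons, they have the form
$$\theta_W=\big(\bar\theta,(0,w_1),\dots,(0,w_p)\big),\qquad W=(w_1,\dots,w_p).$$

Fix a closed ball $\Omega\subset\mathbb R^P$ of radius $\varrho$ about the origin. "Almost all data" means Lebesgue-almost all $(\bar\theta,X)$ with $|\bar\theta|<\varrho$. Positive constants $C,c$ may depend on the data.

### 2.2 Global Recovery Problem

Training has two phases. First, from any point of $\Omega$, we run
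$$d\theta_t=-\nabla R(\theta_t)\,dt+\sqrt2\,\varepsilon\,dB_t$$
with normal reflection at $\partial\Omega$. Then we remove the noise and the reflection, and follow $\dot\theta=-\nabla R(\theta)$.

As the first phase gets longer, its law converges in total variation to the Gibbs measure
$$\pi_\varepsilon(A)=\frac{M_\varepsilon(A)}{M_\varepsilon(\Omega)},\qquad M_\varepsilon(A)=\int_{A\cap\Omega}e^{-R/\varepsilon^2}\,d\theta .$$
Let $\mathcal B$ be the set of points whose gradient flow converges to a point of $Q^*$. The *recovery probability* is $\pi_\varepsilon(\mathcal B)$. It does not depend on the initialization. The global recovery problem has three parts.

- (a) Near which global minima does the first phase end?
- (b) For which $n$ does the second phase recover the target?
- (c) Which branch does it reach, and how fast?

**Example.** Let $d=300$, $m_0=10$ and $m=1000$. By [1], 4,000 samples suffice for local recovery. The guarantee that every global minimum is perfect needs 301,001.

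### 2.3 Main Results

When $n=n^*$, define the $n\times n$ determinant $D(W)=\det\big[\bar J,\ (\sigma(w_k\cdot x_i))_{i\le n,\,k\le p}\big]$.

**Definition 2.3 (three kinds of global minima).** A global minimum is *regular* if $\operatorname{rank}J=n$. Let $\theta\in Q^m$ be interior to $\Omega$ and equal to $\theta_W$ up to permutation.

- For $n>n^*$, we call $\theta$ a *Morse–Bott point* if $\operatorname{rank}J=n^*$.
- For $n=n^*$, we call $\theta$ a *crossing* if $D(W)=0$ and $\nabla D(W)\ne0$.

**Theorem 2.4 (dominant global minima).** Under Assumptions 2.1 and 2.2, the following hold for almost all data.

- (a) If $n<n^*$, then for every $\eta>0$ the set $Q^*\cap\Omega$ has a neighborhood $U$ with $\limsup_{\varepsilon\to0}\pi_\varepsilon(U)\le\eta$.
- (b) If $n=n^*$, then $\pi_\varepsilon(U)\to1$ for every neighborhood $U$ of the set of crossings.
- (c) If $n>n^*$, then $\pi_\varepsilon(U)\to1$ for every neighborhood $U$ of the set of Morse–Bott points.

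**Theorem 2.5 (global recovery).** Under Assumptions 2.1 and 2.2, for almost all data,
$$\lim_{\varepsilon\to0}\pi_\varepsilon(\mathcal B)=\begin{cases}0,&n<m+m_0d,\\ 1/2,&n=m+m_0d,\\ 1,&n>m+m_0d.\end{cases}$$
If $n\ge n^*$, then with probability tending to one the flow converges at linear rate to a global minimum, which is either imperfect or in $Q^m$.

Recovery is exact at positive $\varepsilon$. Only its probability is computed in a limit.

**Example (continued).** With 3,999, 4,000 and 4,001 samples, the limiting recovery probabilities are $0$, $1/2$ and $1$.

## 3 Preparing Lemmas and Propositions

### 3.1 Facts about Analytic Functions

We use the dimension theory of subanalytic sets [13] and the following two facts.

**(F1)** If a semianalytic set projects onto a set of positive measure, the projection has an analytic section over some open set. This follows from stratification and Sard's theorem.

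**(F2)** If $v(\delta)$ is the volume of the fiber over $\delta$ of a bounded semianalytic set, then $\lim_{\delta\downarrow0}\delta^{-N}v(\delta)$ exists in $[0,\infty]$ for every $N$ [14].

For a tuple $f$ of holomorphic functions, $\operatorname{lct}_w(f)$ is the supremum of the $\gamma$ for which $|f|^{-2\gamma}$ is integrable on a complex neighborhood of $w$. If $|f|\le C|\tilde f|$, then $\operatorname{lct}_w(f)\le \operatorname{lct}_w(\tilde f)$. We need three further facts.

**(F3)** Restriction to a complex submanifold does not increase $\operatorname{lct}$. If $f$ and $\tilde f$ depend on disjoint variables, then $\operatorname{lct}(f,\tilde f)=\operatorname{lct}(f)+\operatorname{lct}(\tilde f)$ [15, Propositions 2.2 and 2.7].

**(F4)** For a holomorphic family $f_t$, the set $\{(w,t):\operatorname{lct}_w(f_t)\le\gamma\}$ is closed and analytic. This is [15, Theorem 3.1] for single functions. For tuples, apply [15, Proposition 1.5] to a power of the ideal.

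**(F5)** If $f$ is real analytic, $w$ is real and $\operatorname{lct}_w(f)>\gamma$, then the real points near $w$ with $|f|\le\tau$ have volume $O(\tau^\gamma)$. Indeed, after complexifying a real resolution, complex integrability of $|f|^{-2\gamma}$ gives the inequalities on exponents that make $|f|^{-\gamma}$ integrable over the reals; see [16].

**Lemma 3.1 (few inputs are exceptional).** Let $T$ be an analytic manifold of dimension $e$. Let $\mathcal E\subset T\times(\mathbb R^d)^k$ be an analytic set whose fiber over each $t\in T$ has measure zero. For almost all $X\in(\mathbb R^d)^n$:

- (a) If $k=1$, the set $\{t:(t,x_i)\in\mathcal E\text{ for all }i\}$ has dimension at most $e-n$. It is empty if $n>e$.
- (b) If $n\ge k+e$, then for every $t$ there are distinct $i_1,\dots,i_k$ with $(t,x_{i_1},\dots,x_{i_k})\notin\mathcal E$.

*Proof.* In (a), the pairs $(t,X)$ in question have dimension at most $e+n(d-1)$. The claim follows on projecting to $X$.

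For (b), a submanifold of $(\mathbb R^d)^n$ of codimension at most $e$ is locally a graph over all but at most $e$ scalar coordinates. Its projection to some $k$ of the inputs therefore has interior. Hence, for fixed $t$, the inputs for which (b) fails have codimension greater than $e$. The failing pairs $(t,X)$ thus have dimension less than $nd$. ∎

### 3.2 Properties of Generic Data

The *tangent features* of a weight $w$ are $\sigma(w\cdot x)$ and the $d$ components of $\sigma'(w\cdot x)x$. Those of distinct weights are linearly independent. This is classical for $\sigma=\exp$. In general, the degree-$j$ part of a linear combination is $\sigma^{(j)}(0)$ times the corresponding part for $\exp$. By symmetry, $\lambda\mapsto\phi_\lambda$ is injective when the inputs are distinct.

It follows that for almost all data, any $\min(n,n_0)$ rows of $\bar J$ are independent, and so are any $d$ inputs. If $n>n_0$, then $\Lambda$ has dimension $l=n-n_0$, and each nonzero element of $\Lambda$ has more than $n_0$ nonzero entries.

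**Proposition 3.2 (generic data).** Let $n>n_0$. The following hold for almost all data.

- (a) At an imperfect global minimum, the active neurons have at least $m_0+1$ distinct weights.
- (b) If $n\ge(m_0+1)(2d+1)$, the tangent features of any $m_0+1$ distinct weights are independent on $X$.
- (c) For $q\le l-1$, the set of $(w_1,\dots,w_q)$ for which the functionals $\lambda\mapsto\phi_\lambda(w_k)$ are dependent on $\Lambda$ has codimension at least $2$.
- (d) If $F(\theta)=0$ and $J(\theta)^{\mathsf T}\lambda=0$ with $\lambda\ne0$, then $\lambda\in\Lambda$. If also $\theta\notin Q^*$, then $\theta$ has more than $2m_0$ active neurons.
- (e) Let $\lambda\in\Lambda$ have $s>0$ nonzero entries, and let $\nabla\phi_\lambda(w)=0$. The rank of $\operatorname{Hess}\phi_\lambda(w)$ is at least $d-\sqrt{2s}$ if $m_0\ge2$, and at least $(d-\sqrt{2s})/2$ if $m_0=1$.

*Proof.* (a) Otherwise a network of width $m_0$ different from $f^*$ fits the samples. Lemma 3.1(a) with $e=n_0$ excludes this.

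(b) Apply Lemma 3.1(b) to the determinant of the features, with $k=(m_0+1)(d+1)$ and $e=(m_0+1)d$.

(c) Coincidences among the $w_k$ and the $\bar w_j$ have codimension $d$. Away from them, dependence means that a unit combination of the $\sigma(w_k\cdot x)$ and the tangent features of the target vanishes on $X$. By Lemma 3.1(a), such weights and combinations form a set of dimension at most $(qd+q+n_0-1)-n\le qd-2$.

(d) Delete the inactive neurons, leaving $k$. If either claim fails on a set of positive measure, (F1) gives counterexamples $(\theta,\lambda)$ that depend analytically on $(\bar\theta,X)$ in an open set. Put $h=g(\theta,\cdot)-f^*$. Differentiating $h(x_i)=0$ gives
$$(J\,d\theta)_i-(\bar J\,d\bar\theta)_i+\nabla h(x_i)\cdot dx_i=0. \tag{2}$$
Multiply by $\lambda_i$ and sum. Since $d\bar\theta$ and the $dx_i$ are arbitrary, we get $\lambda\in\Lambda$ and $\lambda_i\nabla h(x_i)=0$ for all $i$.

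Shrink the open set so that $(\bar\theta,X)\mapsto\theta$ has constant rank. Along a fiber, (2) gives $(\bar J\,d\bar\theta)_i=0$ whenever $\lambda_i\ne0$, so $d\bar\theta=0$. Thus $h$ is locally fixed along the fiber, and each $x_i$ stays in its zero set. If $h\not\equiv0$, the fiber has dimension at most $n(d-1)$. Then $k(d+1)\ge n_0+n>2n_0$.

(e) The Hessian is $H=\sum_i\mu_ix_ix_i^{\mathsf T}$, where $\mu_i=\lambda_i\sigma''(w\cdot x_i)$. By Lemma 3.1(a), for every $w$ at most $d$ of the numbers $\sigma''(w\cdot x_i)$ vanish, and likewise for $\sigma'$. So the number $s'$ of nonzero $\mu_i$ lies in $[s-d,s]$.

If $s'\le d$, then $H$ has rank $s'$. If $s'\ge d$, the map $X\mapsto H$ with $\mu$ fixed is a submersion to the symmetric matrices wherever those $s'$ inputs span. Corank $e$ has codimension $e(e+1)/2$, while $\mu$ has $s'$ parameters. For almost all $X$ this forces $e\le\sqrt{2s'}$. Therefore
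$$\operatorname{rank}H\ge\min\{s-d,\ d-\sqrt{2s}\}. \tag{3}$$
When $m_0\ge2$ we have $s>2d$, and the claim follows.

Let $m_0=1$, and suppose the claim fails on a set of positive measure. Choose counterexamples $(\lambda,w)$ analytically, with fixed support $S$. Vary $\bar w_1$ with $X$ fixed, and let $V\subset\mathbb R^S$ be the image of $d\lambda$. At $\bar w_1$ we generically have $s'=s$. Differentiating $\nabla\phi_\lambda(\bar w_1)=0$ therefore gives $\dim V\ge d-\sqrt{2s}$.

The equation $\nabla\phi_\lambda(w)=0$ is a nontrivial relation among the inputs, so it involves more than $d$ of them. Hence $\mu\mapsto\nabla\phi_\mu(w)$ maps $\mathbb R^S$ onto $\mathbb R^d$. Differentiating the equation shows that this map sends $V$ into the image of $H$. So $\operatorname{rank}H\ge d-\sqrt{2s}-(s-d)$. Together with (3), this proves the claim. ∎

### 3.3 Singularities of Dual Functions

The Hessian bound is empty when $n$ is much larger than $d^2$. The next result reaches exponentially large $n$. Differentiation in a parameter is borrowed from Ein, Küchle and Lazarsfeld [17], and inequality (4) is a form of Teissier's idealistic Bertini theorem [18].

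**Proposition 3.3 (dual functions are mildly singular).** Let $n_0<n\le2^{d/4-7}$. For almost all data,
$$\operatorname{lct}_w(\phi_\lambda,\nabla\phi_\lambda)>7/2\qquad\text{for all }\lambda\in\Lambda\setminus\{0\},\ w\in\mathbb R^d .$$

*Proof.* We may assume that $\phi_\lambda$ and $\nabla\phi_\lambda$ vanish at $w$. Let $\lambda$ have $s$ nonzero entries. If $s\le2d$, the Hessian has rank at least $4$ by Proposition 3.2(e), so the threshold is at least $4$. For $s>2d$ we prove the claim without using $\lambda\in\Lambda$. After discarding inputs, we may assume $n=s$.

*Step 1: four families of test functions.* Put $\nu=\lfloor s/9\rfloor+1$ and $q=\lfloor d/4\rfloor-9$. Then
$$9\nu>s,\qquad \nu\le2^q,\qquad 4\nu+d\le s .$$
Choose disjoint sets of coordinates $I_b,I_b'$ for $b=1,\dots,4$, with $|I_b|=9$ and $|I_b'|=q$. Given $4\nu$ inputs $x_{b,i}$, consider the functions
$$f_b(w)=\sum_{i=1}^{\nu}\sum_{j\in I_b}\beta_{b,ij}\,w^{(j)}\sigma'(w\cdot x_{b,i}),\qquad \beta_b\in\mathbb C^{9\nu}\setminus\{0\},$$
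where $w^{(j)}$ is the $j$-th coordinate of $w$. Let $\mathcal E$ be the set of $(w,(x_{b,i}))$ for which $\operatorname{lct}_w(f_1,\dots,f_4)\le7/2$ for some $\beta_1,\dots,\beta_4$. The $\beta_b$ range over projective spaces, so $\mathcal E$ is analytic by (F4) and Remmert's proper mapping theorem.

We claim that the fiber of $\mathcal E$ over each real $w$ has measure zero. It suffices to find one real point outside it. Choose $\nu$ vectors $\alpha\in\{0,1\}^{I_b'}$ that form a downward closed set, and take the points $t\alpha$ as the inputs of group $b$. For $t\ne0$, the finite differences
$$\psi_{\alpha,t}(w)=t^{-|\alpha|}\sum_{\alpha'\le\alpha}(-1)^{|\alpha-\alpha'|}\sigma'(t\,w\cdot\alpha')$$
are related to the functions $\sigma'(t\,w\cdot\alpha)$ by an invertible matrix. They extend holomorphically to $t=0$, with value $\sigma^{(|\alpha|+1)}(0)\,w^\alpha$.

Suppose these inputs lie in the fiber for all small $t\ne0$. Normalize the coefficients in the new basis, and let $t\to0$ along a subsequence. By (F4), we obtain four nonzero multilinear polynomials in disjoint variables whose joint threshold is at most $7/2$.

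However, a nonzero multilinear polynomial has threshold at least $1$ everywhere. This follows by induction on the number of variables, from the bound
$$\int|uz+v|^{-2\gamma}\,dz\le C\max(|u|,|v|)^{-2\gamma},\qquad \gamma<1,$$
for area integrals over a fixed disc. By (F3), the joint threshold is at least $4$. This contradiction proves the claim.

*Step 2: differentiation in the inputs.* Suppose the proposition fails for a set of $X$ of positive measure. By (F4) and (F1), there are analytic counterexamples $w(X),\lambda(X)$ on an open set. Complexify, and put
$$\Phi(w,X)=\sum_i\lambda_i(X)\,\sigma(w\cdot x_i).$$
We show that for almost every real $X_0$ in a smaller open set,
$$|\nabla_X\Phi|\le C|\nabla_w\Phi|\quad\text{on a complex neighborhood of }(w(X_0),X_0). \tag{4}$$

Take a resolution of singularities of $\{\Phi=0\}$. On the strata of its normal crossing divisor, the critical values of the map to $X$ lie in countably many complex submanifolds of positive codimension. Almost every real $X_0$ avoids them.

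At a point above $(w(X_0),X_0)$, choose local equations $y_1,\dots,y_r$ of the divisor such that $\Phi$ is exactly a monomial in them. By the choice of $X_0$, the functions $(y_1,\dots,y_r,X)$ extend to a coordinate system. In these coordinates $\Phi$ does not depend on $X$. The chain rule then expresses each component of $\nabla_X\Phi$ as a combination of the components of $\nabla_w\Phi$, with holomorphic coefficients on the resolution. Properness gives (4).

*Step 3: conclusion.* By Lemma 3.1(b), we can also choose $X_0$ so that some $4\nu$ of its inputs lie outside the fiber of $\mathcal E$ over $w(X_0)$. We have
$$\frac{\partial\Phi}{\partial x_i^{(j)}}=\lambda_i\,w^{(j)}\sigma'(w\cdot x_i)+\sum_{k=1}^s\frac{\partial\lambda_k}{\partial x_i^{(j)}}\,\sigma(w\cdot x_k).$$
Let $i$ range over group $b$ and $j$ over $I_b$. Since $9\nu>s$, some nontrivial combination of these derivatives cancels the last sum. As every $\lambda_i$ is nonzero, this combination is a test function $f_b$. By (4),
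$$\operatorname{lct}_{w(X_0)}(\nabla\phi_\lambda)\ge\operatorname{lct}_{w(X_0)}(f_1,\dots,f_4)>7/2,$$
a contradiction. ∎

## 4 Loss Landscape Near the Global Minima

All statements below hold for almost all data. Until the last step of this section, $n\le n^*+1$. Put
$$Z=\begin{cases}Q^*\cap\Omega,&n<n^*,\\ R^{-1}\{0\}\cap\Omega,&n\ge n^*.\end{cases}$$
Let $\mathcal N$ be the set of points of $Z$ that are of none of the three kinds in Definition 2.3. We will show that $\mathcal N$ carries no mass.

### 4.1 Local Models

**Lemma 4.1 (normal forms).**

- (a) Near a Morse–Bott point, $R^{-1}\{0\}=Q^m$, and $\operatorname{Hess}R$ is positive definite on the normal spaces of $Q^m$.
- (b) Near a crossing there are analytic coordinates $(y,u,z,v)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R\times\mathbb R^{P-n-1}$ and an analytic vector function $b$ such that, after reordering the samples,
$$F=(y,\ uz+b\cdot y),\qquad Q^*=Q^m=\{y=0,\ u=0\}.$$

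*Proof.* Write $\theta=(\xi,W)$, where $\xi\in\mathbb R^{n^*}$ collects the displacements of the first $m_0$ neurons and the other $p$ output weights. By linear independence of neurons, $Q^*=Q^m=\{\xi=0\}$ locally. In (a), $\partial_\xi F$ is injective, which gives the claim.

In (b), $\det\partial_\xi F(0,W)=D(W)$. Since $\nabla D\ne0$, this matrix has rank $n-1$. Let $y$ consist of $n-1$ components of $F$ with independent $\xi$-differentials. Complete it by a linear form $u(\xi)$ to coordinates $(y,u,W)$. The last component of $F$ vanishes when $y=u=0$, so it has the form $u\,z(u,W)+b\cdot y$. Comparing determinants shows that $z(0,W)$ is $D(W)$ times a nonvanishing function. Hence $z$ can replace one coordinate of $W$. ∎

In both models, all nearby non-regular global minima are of the same kind. Therefore $\mathcal N$ is compact.

### 4.2 Volume of Nearly Singular Pairs

Put $\Gamma(\theta,\lambda)=(F(\theta),J(\theta)^{\mathsf T}\lambda)$ and
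$$\mathcal V(U,\delta)=\{(\theta,\lambda):\theta\in U,\ 1\le|\lambda|\le2,\ |\Gamma(\theta,\lambda)|\le\delta\}.$$
Let $\mathcal V(U,\delta,\tau)$ be the subset on which more than $m_0$ neurons satisfy $|\nabla\phi_\lambda(w_k)|<\tau$. In this subsection $n>n_0$.

**Lemma 4.2 (one neuron).** Let $\lambda^0\in\Lambda\setminus\{0\}$, and let $(a,w)$ range over a bounded set. For $\lambda\in\mathbb R^n$ near $\lambda^0$ and $0<\delta\le\min(\tau,1)$,
$$\operatorname{vol}\{(a,w):|\phi_\lambda(w)|\le\delta,\ |a\nabla\phi_\lambda(w)|\le\delta,\ |\nabla\phi_\lambda(w)|\le\tau\}\le C\delta^2\tau^{1/4}.$$
In particular, the volume is $O(\delta^2)$ without the last condition.

*Proof.* Write $f_\lambda=(\phi_\lambda,\nabla\phi_\lambda)$. Let $v_\lambda(t)$ be the volume of $\{|f_\lambda|\le t\}$ in a large ball. Put $N=4n$, and consider the tuple $(f_\lambda(w_1),\dots,f_\lambda(w_N))$ as a function of $(\lambda,w_1,\dots,w_N)$. By (F3) and Proposition 3.3, its threshold exceeds $7N/2$ at real points with $\lambda=\lambda^0$. By (F5), its sublevel sets near these points have volume $O(t^{7N/2})$.

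Moving $\lambda$ by $t$ changes $f_\lambda$ by $O(t)$. Hence $t^nv_\lambda(t)^N\le Ct^{7N/2}$, which gives
$$v_\lambda(t)\le Ct^{13/4}\quad\text{uniformly for }\lambda\text{ near }\lambda^0. \tag{5}$$

For $t=\delta,2\delta,4\delta,\dots$, let
$$E_t=\{w:|\phi_\lambda|\le\delta,\ t/2<\max(|\nabla\phi_\lambda|,\delta)\le t\}.$$
We claim that $\operatorname{vol}E_t\le C\delta t^{5/4}$. If $t^2\le4\delta$, this follows from (5). Otherwise, cover $E_t$ with bounded overlap by balls of radius $ct$ centered in $E_t$. On each ball, one directional derivative of $\phi_\lambda$ exceeds $t/4$. So $E_t$ occupies a fraction $O(\delta/t^2)$ of the ball. All the balls lie in $\{|f_\lambda|\le Ct\}$, and (5) again gives the claim.

Over $E_t$, the variable $a$ ranges in an interval of length $O(\delta/t)$. Summing $C\delta^2t^{1/4}$ over $t<2\tau$ proves the lemma. ∎

**Lemma 4.3 (all neurons).** There is a bounded open set $U_0\supset Z$ such that
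$$\ell(\tau)=\lim_{\delta\to0}\delta^{-2n^*}\operatorname{vol}\mathcal V(U_0,\delta,\tau)$$
is finite for every $\tau>0$ and tends to $0$ with $\tau$. In particular, $\operatorname{vol}\mathcal V(U_0,\delta)=O(\delta^{2n^*})$.

*Proof.* Fix data $(\bar\theta^0,X)$ with the properties in Section 3. It suffices to prove the lemma for this $X$ and almost all $\bar\theta$ near $\bar\theta^0$.

Let $\theta^0\in Z$ and $1\le|\lambda^0|\le2$ satisfy $J(\theta^0)^{\mathsf T}\lambda^0=0$. Then $\lambda^0\in\Lambda$ by Proposition 3.2(d). Consider the pairs $(\theta,\lambda)$ near $(\theta^0,\lambda^0)$ for which $|J^{\mathsf T}\lambda|\le\delta$ and more than $m_0$ neurons have $|\nabla\phi_\lambda(w_k)|<\tau$. These conditions do not involve the target. We claim that for $\delta\le\min(\tau,1)$ such pairs have volume at most
$$C\delta^{n_0+2p}\,\tau^{1/4}. \tag{6}$$
By (1), the neurons are constrained separately once $\lambda$ is fixed. There are three cases.

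*Case 1: $\theta^0\in Q^*$.* Choose one active neuron at each target weight. Their columns of $J$ have rank $n_0$. For fixed values of these neurons, $\lambda$ is confined to volume $O(\delta^{n_0})$. For fixed $\lambda$, each of the other $p$ neurons is confined to volume $O(\delta^2)$ by Lemma 4.2. At least one of them contributes the extra factor $\tau^{1/4}$.

*Case 2: $\theta^0\notin Q^*$ and $n\ge(m_0+1)(2d+1)$.* By Proposition 3.2(a) and (b), some $m_0+1$ active neurons have columns of rank $n_0+d+1$. The same argument gives volume $O(\delta^{n_0+d+1+2(p-1)})$, which implies (6).

*Case 3: $\theta^0\notin Q^*$ and $n<(m_0+1)(2d+1)$.* Here $n\ge n^*$ by the definition of $Z$, so Assumption 2.2 forces $m_0\le d/25$. There are $k>2m_0$ active neurons by Proposition 3.2(d). Let $r$ be the least rank of $\operatorname{Hess}\phi_{\lambda^0}$ at their weights. Each active neuron satisfies $|\nabla\phi_\lambda|\le C\delta$, so it is confined to volume $O(\delta^r)$. The total is $O(\delta^{kr+2(m-k)})$. The exponent is an integer, and it exceeds $n_0+2p$ exactly when
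$$k(r-2)>m_0(d-1).$$
We check this with Proposition 3.2(e). If $m_0\ge2$, then $n\le(d-3)^2/8$, so $r\ge(d+3)/2$. If $m_0=1$, then $k\ge3$ and $r\ge(d-\sqrt{8d+2})/2\ge0.358d$. In both situations the inequality holds, and (6) is proved.

By compactness, (6) holds for small $\delta$ with $1\le|\lambda|\le2$ and $\theta$ ranging over a finite union of balls $U_0\supset Z$. Choose a small ball $T$ about $\bar\theta^0$ on which $Z$ stays inside $U_0$ and the map $\bar\theta\mapsto(f^*(x_i))_i$ is bi-Lipschitz. For fixed $\theta$, the targets in $T$ with $|F|\le\delta$ have volume $O(\delta^{n_0})$. Fubini's theorem gives
$$\int_T\operatorname{vol}\mathcal V(U_0,\delta,\tau)\,d\bar\theta\le C\delta^{2n^*}\tau^{1/4}.$$
The limit $\ell(\tau)$ exists by (F2), and Fatou's lemma gives $\int_T\ell(\tau)\,d\bar\theta\le C\tau^{1/4}$. Since $\ell$ is monotone, the assertions about $\ell$ follow for almost all $\bar\theta\in T$. For the last assertion, take $\tau$ large. ∎

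**Proposition 4.4 (pairs above $\mathcal N$).** Let $n\in\{n^*,n^*+1\}$. For every $\eta>0$ there is an open $U\supset\mathcal N$ with $\operatorname{vol}\mathcal V(U,\delta)\le\eta\delta^{2n^*}$ for all small $\delta$. If $n=n^*$, crossings exist.

*Proof.* Consider
$$\mathcal I=\{(\theta_W,\lambda):\lambda\in\Lambda\setminus\{0\},\ \phi_\lambda(w_k)=0,\ \nabla\phi_\lambda(w_k)\ne0\ \ (k\le p)\}.$$
This is a manifold of dimension $l+p(d-1)$, and hence of codimension $2n^*$. The map $\Gamma$ vanishes on it.

*Step 1: $\ker D\Gamma$ is the tangent space of $\mathcal I$.* Take a vector in the kernel. The components $a_k\nabla\phi_\lambda(w_k)$ force the last $p$ output weights to be stationary. Then $dF=0$ and the injectivity of $\bar J$ force the first $m_0$ neurons to be stationary. The remaining equations say that $d\lambda\in\Lambda$ and $d(\phi_\lambda(w_k))=0$, as claimed. Consequently $|\Gamma|\ge c\operatorname{dist}(\cdot,\mathcal I)$ near each point of $\mathcal I$.

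*Step 2: almost every point of $\mathcal I$ has $\theta_W\notin\mathcal N$.* Let $q\le l-1$. Consider the points at which the evaluations at $w_1,\dots,w_{q-1}$ are independent on $\Lambda$, while those at $w_1,\dots,w_q$ are dependent. By Proposition 3.2(c), these points have dimension at most
$$(qd-2)+(l-q+1)+(p-q)(d-1)=\dim\mathcal I-1 .$$
So the first $l-1$ evaluations are independent almost everywhere.

If $n=n^*+1$, then $l-1=p$, and independence means that $\operatorname{rank}J=n^*$. If $n=n^*$, it means that the first $n-1$ columns defining $D$ span $\lambda^\perp$. Then $D(w_1,\dots,w_{p-1},\cdot)$ is a nonzero multiple of $\phi_\lambda$. Thus $D(W)=0$ and $\nabla D(W)\neq0$.

The $w_k$ are distinct almost everywhere on $\mathcal I$. They differ from the target weights, where $\nabla\phi_\lambda=0$. Finally, the conditions on $(W,\lambda)$ do not involve $\bar a$. Hence $\{\theta_W\in\partial\Omega\}$ is null in $\mathcal I$ for all but countably many values of $|\bar a|$. This proves Step 2.

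*Step 3: the estimate.* Choose $\tau$ with $\ell(\tau)<\eta/2$. Let $Y$ be the compact set of pairs with $\theta\in\mathcal N$, $1\le|\lambda|\le2$ and $\Gamma=0$, for which at least $p$ neurons have $|\nabla\phi_\lambda(w_k)|\ge\tau$. These $p$ neurons are inactive by (1). Proposition 3.2(a) gives $\theta\in Q^*$, and the other $m_0$ neurons must be those of the target.

So $Y$ lies in finitely many permuted copies of $\mathcal I$, and it is null in them by Step 2. By Step 1, it has a neighborhood $O$ in which $\{|\Gamma|\le\delta\}$ has volume at most $\frac\eta2\delta^{2n^*}$ for small $\delta$. By compactness,
$$\mathcal V(U,\delta)\subset\mathcal V(U_0,\delta,\tau)\cup O$$
when $U\supset\mathcal N$ and $\delta$ are small enough. This proves the estimate.

For the last assertion, note that $l\ge2$. The quotient of two independent dual functions from $\Lambda$ has a noncritical point $w$ arbitrarily near $0$. Some $\lambda\in\Lambda$ therefore has $\phi_\lambda(w)=0\ne\nabla\phi_\lambda(w)$. Taking $W=(w,\dots,w)$ gives a point of $\mathcal I$ above the interior of $\Omega$. Almost all nearby points of $\mathcal I$ lie above crossings. ∎

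### 4.3 Mass of the Gibbs Measure

The next lemma converts volumes of pairs into volumes of sublevel sets. It is a real, several-equation analogue of the comparison between a function and its squared Jacobian ideal in [19].

**Lemma 4.5 (from pairs to parameters).** There is a constant $C$ with the following property. If $A\subset\Omega$ is compact and $U\supset A$ is open, then for all small $\mu$ and $0<\varepsilon\le\mu^2$,
$$\operatorname{vol}\{\theta\in A:|F|\le\varepsilon,\ \mu/2<\max(s_{\min},\sqrt\varepsilon)\le\mu\}\le C\varepsilon^n\mu^{-2n}\operatorname{vol}\mathcal V(U,C\mu).$$

*Proof.* Cover the set on the left, with bounded overlap, by balls $B\subset U$ of radius $c\mu$ centered in it. At the center of $B$, take a singular value decomposition $J=\sum_{i\le n}s_ie_if_i^{\mathsf T}$ with $s_1\ge\dots\ge s_n$. Extend the $f_i$ to an orthonormal basis of $\mathbb R^P$. Put $t_i=\max(s_i,\mu)$, and let $r$ be the number of $s_i$ that exceed $\mu/2$.

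For small $c$, the derivative of
$$\theta\mapsto\big((e_i\cdot F/s_i)_{i\le r},\ (f_i\cdot\theta)_{i>r}\big)$$
stays within $1/2$ of a fixed orthogonal matrix on $B$. Therefore
$$\operatorname{vol}(B\cap\{|F|\le\varepsilon\})\le C\mu^P\prod_{i\le r}\frac{\varepsilon}{\mu t_i}\le C\varepsilon^n\mu^{-2n}\cdot\mu^P\prod_{i\le n}\frac{\mu}{t_i}.$$
The second inequality holds because $r<n$ implies $\varepsilon>\mu^2/4$.

On the other hand, $\mathcal V(B,C\mu)$ contains every $(\theta,\lambda)$ with $\theta\in B$, $1\le e_n\cdot\lambda\le3/2$ and $|e_i\cdot\lambda|\le\mu/(\sqrt n\,t_i)$ for $i<n$. Since $t_n=\mu$, its volume is at least $c\mu^P\prod_i\mu/t_i$. Sum over the balls. ∎

Define
$$\zeta(\varepsilon)=\begin{cases}\varepsilon^n,&n<n^*,\\ \varepsilon^{n^*}\log(1/\varepsilon),&n=n^*,\\ \varepsilon^{n^*},&n>n^*.\end{cases}$$

**Proposition 4.6 ($\mathcal N$ carries no mass).** For every $\eta>0$ there is an open $U\supset\mathcal N$ with $M_\varepsilon(U)\le\eta\,\zeta(\varepsilon)$ for all small $\varepsilon$.

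*Proof.* If $n\le n_0$, then $\operatorname{im}J\supset\operatorname{im}\bar J=\mathbb R^n$ on $Q^*$, and $\mathcal N$ is empty.

Otherwise, take an open $U'\supset\mathcal N$ with $\operatorname{vol}\mathcal V(U',\delta)\le\kappa\delta^{2n^*}$ for small $\delta$. Lemma 4.3 gives a finite $\kappa$. When $n\ge n^*$, Proposition 4.4 makes $\kappa$ as small as we like. Since $s_{\min}=0$ on $\mathcal N$, we can choose a compact neighborhood $A\subset U'$ of $\mathcal N$ in $\Omega$ on which $s_{\min}\le\mu_0$, for any small $\mu_0$. Summing Lemma 4.5 over $\mu=2^j\sqrt\varepsilon\le2\mu_0$ with $j\ge0$ gives
$$\operatorname{vol}(A\cap\{|F|\le\varepsilon\})\le C\kappa\,\varepsilon^n\sum_\mu\mu^{2(n^*-n)} .$$
The right side is at most $C\kappa\mu_0^2\,\zeta(\varepsilon)$ if $n<n^*$, and at most $C\kappa\,\zeta(\varepsilon)$ otherwise. In each case the coefficient can be made arbitrarily small. To conclude, use
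$$M_\varepsilon(A)=\int_0^\infty2te^{-t^2}\operatorname{vol}(A\cap\{|F|\le t\varepsilon\})\,dt,$$
in which the range $t\varepsilon>\mu_0^2$ is exponentially small. ∎

In a chart around a crossing, put $L=\log(1/\varepsilon)$ and
$$S_+=\{|F|\le L\varepsilon,\ |z|\ge L\sqrt\varepsilon\},\qquad S_-=\{|F|\le L\varepsilon,\ |u|\ge L\sqrt\varepsilon\}.$$

**Lemma 4.7 (equal mass on the two sheets).** Let $\chi\ge0$ be continuous and compactly supported in the chart. Let $j$ be the density of $d\theta$ in its coordinates, and put $I=\pi^{n/2}\int(\chi j)(0,0,0,v)\,dv$. Then
$$\int_{S_\pm}\chi\, e^{-R/\varepsilon^2}d\theta=(I+o(1))\,\zeta(\varepsilon),$$
and the integral over the complement of $S_+\cup S_-$ is $o(\zeta(\varepsilon))$.

*Proof.* By Lemma 4.1(b), $R$ is comparable to $|y|^2+u^2z^2$. So $S_+$ and $S_-$ are disjoint for small $\varepsilon$, and $y,u\to0$ uniformly on $S_+$. Substitute $y=\varepsilon y'$ and $u=\varepsilon u'/z$ there. For any constant $b$, the integral of $e^{-|y'|^2-(u'+b\cdot y')^2}$ is $\pi^{n/2}$. The integral over $S_+$ is therefore
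$$\varepsilon^n\iint_{|z|\ge L\sqrt\varepsilon}\big(\pi^{n/2}(\chi j)(0,0,z,v)+o(1)\big)\frac{dz\,dv}{|z|}=(I+o(1))\,\varepsilon^nL .$$
Exchanging $u$ and $z$ gives the same value for $S_-$. The region $|F|>L\varepsilon$ contributes $O(e^{-L^2})$. The region $|u|,|z|<L\sqrt\varepsilon$ contributes $O(\varepsilon^n\log L)$. ∎

*Proof of Theorem 2.4.* The mass outside any neighborhood of $R^{-1}\{0\}\cap\Omega$ is exponentially small. Near a regular point, $F$ is part of a coordinate system, so the mass there is $O(\varepsilon^n)$. Fix $\eta$, and take $U$ from Proposition 4.6.

(a) There is a regular global minimum in the interior of $\Omega$. For $n\le n_0$, any $\theta_W$ with small $W$ will do. For $n>n_0$, choose small $w_1,\dots,w_p$ whose evaluations span the dual of $\Lambda$. Hence $M_\varepsilon(\Omega)\ge c\varepsilon^n$.

The compact set $Z\setminus U$ consists of regular points. It is null in the manifold of regular minima, because $Q^*$ has codimension at least $n^*>n$. So it has a neighborhood of mass at most $\eta\varepsilon^n$. The union of this neighborhood with $U$ has probability at most $2\eta/c$, and $\eta$ is arbitrary.

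(b) Crossings exist, so Lemma 4.7 gives $M_\varepsilon(\Omega)\ge c\,\zeta(\varepsilon)$. The non-regular points of $Z\setminus U$ form a compact set of crossings. Choose continuous $\chi_1,\dots,\chi_N\ge0$, compactly supported in arbitrarily small charts around crossings, with $\sum_i\chi_i\le1$ everywhere and $\sum_i\chi_i=1$ near that set. The remaining regular points contribute $O(\varepsilon^n)=o(\zeta)$. Therefore
$$\liminf_{\varepsilon\to0}\int\sum_i\chi_i\,d\pi_\varepsilon\ge1-\eta/c, \tag{7}$$
which proves (b).

(c) The map $F$ is Lipschitz on $\Omega$. It vanishes on an affine space of codimension $n^*$ that meets the interior of $\Omega$. So $M_\varepsilon(\Omega)\ge c\varepsilon^{n^*}$ for every $n$.

Let $n=n^*+1$. The compact set $Z\setminus U$ consists of regular points, which contribute $O(\varepsilon^{n^*+1})$, and Morse–Bott points, which contribute $O(\varepsilon^{n^*})$. This proves (c) for this $n$. It also shows that $M_\varepsilon(\Omega)=O(\varepsilon^{n^*})$.

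For larger $n$, let $\pi'_\varepsilon$ be the Gibbs measure of the first $n^*+1$ samples. Adding samples increases $R$, and both total masses have order $\varepsilon^{n^*}$. Hence $\pi_\varepsilon\le C\pi'_\varepsilon$. A Morse–Bott point for the first $n^*+1$ samples remains one for all $n$ samples, so (c) follows. ∎

## 5 Dynamics of Gradient Flow from the Gibbs Measure

**Lemma 5.1 (local convergence).**

- (a) Let $\theta^*$ be a global minimum and $r>0$. Every gradient flow that starts close enough to $\theta^*$ converges to a global minimum in $B(\theta^*,r)$. If $\theta^*$ is a Morse–Bott point, the limit lies in $Q^m$ and the rate is linear.
- (b) Suppose that $s_{\min}\ge\mu$ on $B(\theta_0,r)$ and $|F(\theta_0)|<\mu r$. Then the flow from $\theta_0$ converges at linear rate to a global minimum in this ball.

*Proof.* Part (a) is the standard consequence of the Łojasiewicz inequality [20]. At a Morse–Bott point the Łojasiewicz exponent is $1/2$, by Lemma 4.1(a).

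For (b), we have $|\dot\theta|=2|J^{\mathsf T}F|\ge2\mu|F|$ inside the ball. Hence
$$\frac{d}{dt}|F|=-\frac{|\dot\theta|^2}{2|F|}\le-\mu|\dot\theta|\le-2\mu^2|F| .$$
So $|F|$ decays exponentially, and the remaining length of the curve is always at most $|F|/\mu<r$. ∎

*Proof of Theorem 2.5.* For $n>n^*$, combine Theorem 2.4(c) with Lemma 5.1(a).

For $n<n^*$, take an open $U$ as in Theorem 2.4(a). The mass outside $U$ concentrates near the compact set $(R^{-1}\{0\}\cap\Omega)\setminus U$, which has positive distance from $Q^*$. By Lemma 5.1(a), flows that start near this set converge to imperfect minima. Thus $\limsup\pi_\varepsilon(\mathcal B)\le\eta$ for every $\eta>0$.

For $n=n^*$, work in a chart around a crossing. The normal form gives
$$s_{\min}\ge c(|u|+|z|)-C|y| .$$
Let $\theta_0\in S_+$ lie in the support of one of the functions $\chi_i$ in (7). For small constants $c_1,c_2>0$, the ball of radius $c_1L\sqrt\varepsilon$ about $\theta_0$ satisfies $z\ne0$ and $s_{\min}\ge c_2L\sqrt\varepsilon$ throughout. For small $\varepsilon$,
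$$|F(\theta_0)|\le L\varepsilon<c_1c_2L^2\varepsilon .$$
By Lemma 5.1(b), the flow converges at linear rate to a global minimum with $z\ne0$. This minimum has $y=u=0$, so it lies in $Q^m$.

In the same way, a flow from $S_-$ converges at linear rate to a global minimum with $u\ne0$, which is imperfect. By Lemma 4.7, the two outcomes have asymptotically equal mass under each $\chi_i$, and all other starting points in its support are negligible. Summing over $i$ and using (7), we get
$$\limsup_{\varepsilon\to0}\left|\pi_\varepsilon(\mathcal B)-\tfrac12\right|\le\eta/c .$$
Let $\eta\to0$. The statements about the rate and the branch were obtained along the way. ∎

The following table summarizes the results.

| Sample size | End of the noisy phase | Limit of gradient flow | Recovery probability |
|---|---|---|---|
| $n<m+m_0d$ | away from $Q^*$ | imperfect | $0$ |
| $n=m+m_0d$ | near crossings | $Q^m$ or imperfect, at linear rate | $1/2$ |
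| $n>m+m_0d$ | near Morse–Bott points | $Q^m$, at linear rate | $1$ |

## 6 Conclusion and Discussion

We have determined the exact sample size for global recovery by weakly noisy training followed by gradient flow. The target costs $m_0(d+1)$ samples. Each surplus neuron costs exactly one more, although it carries $d+1$ parameters. Above the threshold, noise selects a branch on which gradient flow converges at linear rate. At the threshold, it selects the places where that branch crosses the imperfect minima, and the symmetry of the crossing produces the probability $1/2$.

The result has limitations. We let the noisy phase reach equilibrium and give no bound on its duration, which may be very long. Gradient flow without noise, started at a random initialization, remains open. The constants in Assumption 2.2 are not optimized, and we do not know whether its last condition is needed. Some bound on the width is to be expected: the estimates in [10, 11] indicate that, for fixed $d$ and very large $m$, more degenerate points of $Q^*$ outweigh the Morse–Bott points. Finding the recovery probability in that regime, and for deeper networks, are natural next steps.
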